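# On deterministic near-linear approximate submodular minimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Jegelka, Lin and Bilmes write a submodular function as a polymatroid rank function plus a modular cost on the complement, and minimize it approximately. Their solution lies inside the maximal minimizer, but its cost can exceed the optimum by a factor of order $n$. We reduce this factor to $1+\varepsilon$ with a deterministic algorithm that makes $O(n\varepsilon^{-3}\log^3(n/\varepsilon))$ oracle calls. It returns two $(1+\varepsilon)$-approximate solutions, one contained in every minimizer and one containing every minimizer. The same iteration approximates each coordinate of the minimum-norm base of a polymatroid within a factor $1\pm\varepsilon$, and approximates the densest supermodular subset with no width parameter. A randomized variant lowers $\varepsilon^{-3}$ to $\varepsilon^{-2}$.

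## 1 Introduction

A function $f:2^V\to\mathbb R$ on a ground set of $n$ elements is submodular if $f(S)+f(T)\ge f(S\cup T)+f(S\cap T)$ for all $S,T\subseteq V$. Submodular function minimization (SFM) is solvable in polynomial time, but on large data sets even quadratically many evaluations are too expensive.

Jegelka, Lin and Bilmes [12] therefore proposed an approximate method. After a shift by a constant and the removal of some elements, any SFM instance has the form
$$F(S)=g(S)+c(V\setminus S),\tag{1}$$
where $g$ is a polymatroid rank function and $c$ is positive and modular. Their method repeatedly minimizes a tight upper bound on $F$. It is deterministic and strongly polynomial, and it selects only elements of the maximal minimizer [12, Lemma 3]. Its approximation factor is at most $q/(1+(q-1)\beta)$, where $q$ is the number of edges in an optimal cut of their representation graph and $\beta$ is a curvature term that can be zero [12, Lemma 4].

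We improve both guarantees. For every function (1), we find sets $S^-$ and $S^+$ with
$$S^-\subseteq S^*\subseteq S^+\ \text{ for every minimizer }S^*,\qquad F(S^\pm)\le(1+\varepsilon)\min F.$$
The algorithm is deterministic, and its $O(n\varepsilon^{-3}\log^3(n/\varepsilon))$ oracle calls do not depend on the numbers in the instance (Theorem 4). For fixed $\varepsilon<1$, this is optimal for deterministic algorithms up to logarithmic factors (Appendix A).

The method has two ingredients. The first is a cyclic iteration that raises coordinate $i$ of a vector until the Lovász extension of $g$ has grown by about $c_i$. Each step integrates one monotone function of one variable, so it is cheap. The second is to read the coordinates as *times*. The iteration then becomes a load-balancing process, in which potential functions control every element individually.

We first discuss the motivation and earlier work. We then give the algorithm and its bounds, and end with two extensions.

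### 1.1 Motivating application and the limits of tight upper bounds

The corpus selection problem of [12] asks to minimize
$$F_\lambda(S)=g(S)+\lambda\,c(V\setminus S),$$
where $g(S)$ measures the vocabulary of the samples in $S$, $c$ measures their benefit, and $\lambda>0$ is a tradeoff parameter. Upper bounds built from single marginal costs miss groups of samples that only pay off together. For example, let $g(S)=\min\{|S|,1\}$ and $c_i=1/2$. No single element is worth its marginal cost, so Algorithm 1 of [12] returns $\emptyset$ at cost $n/2$, although $F(V)=1$.

A suitable $\lambda$ is rarely known in advance. One run of our iteration serves all $\lambda$ at once (Theorem 3).

### 1.2 Background on algorithms for submodular function minimization

For exact SFM, Ene and Nguyen [5] recently gave a strongly polynomial algorithm with $O(n^2\log n)$ oracle calls. For integer values bounded by $M$, Chakrabarty, Lee, Sidford and Wong [2] use $O(nM^3\log n)$ calls. For real values in $[-1,1]$, they reach additive error $\varepsilon$ with $\tilde O(n^{5/3}/\varepsilon^2)$ calls, and Axelrod, Liu and Sidford [1] reduce this to $\tilde O(n/\varepsilon^2)$. Both approximate methods are randomized, and their guarantees do not say whether a selected element belongs to a minimizer. Conversely, semigradient methods [11] and safe screening [16] identify elements inside or outside the minimizers, but have no $(1+\varepsilon)$ guarantee at near-linear cost.

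A second line of work concerns ratio problems and the minimum-norm base. Chekuri, Quanrud and Torres [3] approximate the densest subset of a monotone supermodular function in $O(\omega\varepsilon^{-2}\log n)$ rounds of peeling. The width $\omega$ is the largest marginal value divided by the optimal density, and it can be $n$. Harb, Quanrud and Chekuri [8] and Harb, Yassin and Chekuri [9] prove convergence to the minimum-norm base in Euclidean norm, at rates that depend on the function. For matroids, Quanrud [14] has near-linear approximation algorithms for packing and covering. Our bounds hold for all polymatroids, apply to each coordinate, and contain no width.

The closest precursor of our analysis is Thorup's proof that greedy tree packings approach the ideal edge loads [15]. From it we take the idea of restricting exponential potentials to tight sets and their complements. Choosing each step so that a load grows by a bounded amount is in the spirit of Garg and Könemann [7]. Coordinatewise function increments appear in the discrete gradients of Itoh and Abe [10], and binary search over prefixes of an ordering is used in [1, 2]. Our contribution is a load-balancing process that can be computed one element at a time, however large the marginal costs are, and a proof that its level sets contain near-optimal solutions.

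Two limits apply. As in [12], the factor refers to the form (1), whose values can be much larger than those of the unshifted function. Also, the method of [12] is exact when a graph representation is given, whereas ours uses only an oracle.

### 1.3 Notation and preliminaries

Let $V=\{1,\dots,n\}$. For a vector $y$, write $y(S)=\sum_{i\in S}y_i$. Marginal costs are $\rho_g(i|S)=g(S\cup i)-g(S)$, and $z_+=\max\{z,0\}$. A *polymatroid rank function* is a nondecreasing submodular function with $g(\emptyset)=0$. Its base polytope is
$$B(g)=\{y:\ y(S)\le g(S)\text{ for all }S,\ y(V)=g(V)\}.$$
We set $\kappa=c(V)/\min_i c_i\ge n$ and take $0<\varepsilon\le1$.

The form (1) comes from Cunningham's decomposition [4]. For normalized submodular $f$, let $c_i=-\rho_f(i|V\setminus i)$. Then $g=f+c$ is a polymatroid rank function, and $F=f+c(V)$. Elements with $c_i\le0$ lie outside the minimal minimizer and are discarded, as in [12].

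An element with $g(i)=0$ affects no value of $g$ and lies in every minimizer of every $F_\lambda$. We set such elements aside and add them to every solution. Thus we may assume $g(i)>0$ for all $i$.

We use exact arithmetic. Every queried set is, up to one element and a fixed contracted set, a prefix of an ordering kept in a balanced search tree. With sets passed to the oracle in this form, the algorithms need $O(\log n)$ further operations per call.

## 2 Representing all minimizers by one base

One vector describes the whole family $F_\lambda$. We use it only in the analysis.

**Theorem 1** (Fujishige [6]). *Let $y^*$ minimize $\sum_i y_i^2/c_i$ over $B(g)$, and let $r_i=y_i^*/c_i$. For every $\lambda$, both sets*
$$A_\lambda^-=\{i:r_i<\lambda\},\qquad A^+_\lambda=\{i:r_i\le\lambda\}$$
*are tight, that is, $y^*(A_\lambda^\pm)=g(A_\lambda^\pm)$.*

For $c\equiv1$, the vector $r=y^*$ is the minimum-norm base. Define the slack $\Delta(S)=g(S)-y^*(S)\ge0$.

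**Lemma 1.** *For all $S$ and $\lambda$,*
$$F_\lambda(S)-\min F_\lambda=\Delta(S)+\sum_{i\in S}c_i(r_i-\lambda)_++\sum_{i\notin S}c_i(\lambda-r_i)_+.$$
*In particular, $A^-_\lambda$ is the minimal and $A^+_\lambda$ the maximal minimizer of $F_\lambda$.*

*Proof.* The right side equals $F_\lambda(S)-\sum_i c_i\min\{r_i,\lambda\}$. It is nonnegative, vanishes at $A_\lambda^\pm$, and is positive unless $A^-_\lambda\subseteq S\subseteq A^+_\lambda$. □

The *greedy vector* of an ordering of $V$ has entries $y_j=\rho_g(j|P_j)$, where $P_j$ is the set of predecessors of $j$.

**Lemma 2.** *Let $y$ be the greedy vector of an ordering, and let $L$ be a prefix of that ordering. For all $A,D\subseteq V$,*
$$y(D\setminus L)\le g(D)-g(D\cap L),\qquad y(L\setminus A)\ge g(A\cup L)-g(A).$$

*Proof.* Sum $y_j\le\rho_g(j|P_j\cap D)$ over $j\in D\setminus L$, and $y_j\ge\rho_g(j|P_j\cup A)$ over $j\in L\setminus A$. Both sums telescope. □

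## 3 Optimization

For $x\ge0$, the Lovász extension is $\hat g(x)=\int_0^\infty g(\{j:x_j>t\})\,dt$. Raising $x_i$ from $a$ to $b$ increases it by $\int_a^b\varphi(t)\,dt$, where
$$\varphi(t)=\rho_g\big(i\,\big|\,\{j\ne i:x_j>t\}\big).\tag{2}$$
By submodularity, $\varphi$ is a nondecreasing step function. It has at most $n$ pieces and takes values in $[0,g(i)]$.

We fix the parameters
$$\theta=\frac{\varepsilon}{128},\qquad \Lambda=\ln(3\kappa),\qquad N=\lceil\Lambda/\theta^2\rceil,\qquad R=\theta N,$$
so that $R\ge\Lambda/\theta\ge1/\theta$. To avoid evaluating every piece of $\varphi$, we round its values upward. Let $K$ be the least integer with $(1+\theta)^{-K}\le\theta/\kappa$. For $v\in[0,g(i)]$, let $[v]_i$ be the least of the numbers $g(i)(1+\theta)^{-k}$, $0\le k\le K$, that is at least $v$. Then $[v]_i>0$ and
$$v\le[v]_i\le(1+\theta)v+\theta\,\frac{g(i)}{c(V)}\,c_i.\tag{3}$$

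> **Algorithm 1: Cyclic raising.**
>
> set $x=x^0=0$;
> **for** $\ell=1,\dots,N$ **do**
> &emsp;**for** $i=1,\dots,n$ **do**
> &emsp;&emsp;let $\varphi$ be the function (2) for the current $x$;
> &emsp;&emsp;raise $x_i$ to the point $b$ with $\int_{x_i}^b[\varphi(t)]_i\,dt=c_i$;
> &emsp;**end**
> &emsp;set $x^\ell=x$ and evaluate $g$ on all sets $L(\ell,t)=\{j:x^\ell_j>t\}$, $t\ge0$;
> **end**

We call the sets $L(\ell,t)$ *level sets*, and include $L(0,t)=\emptyset$.

**Lemma 3.** *Algorithm 1 makes $O(n\varepsilon^{-3}\log^2(\kappa/\varepsilon)\log n)$ oracle calls.*

*Proof.* Since $\varphi$ is monotone, binary search over its pieces finds where it first exceeds a given value in $O(\log n)$ calls. Thus $K$ searches determine $[\varphi]_i$, and hence $b$. There are $nN$ steps, and each sweep has at most $n$ nonempty level sets. Finally, $K=O(\varepsilon^{-1}\log(\kappa/\varepsilon))$. □

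For the analysis, we read $t$ as time. Element $i$ enters level $\ell$ at time $x_i^\ell$, so its level at time $t$ is
$$X_i(t)=|\{\ell\in\{1,\dots,N\}:x_i^\ell\le t\}|.$$
Order $V$ by increasing level, breaking ties by index, and let $y(t)$ be the greedy vector of this ordering. Each $L(\ell,t)=\{j:X_j(t)<\ell\}$ is a prefix of the ordering.

Consider the step for element $i$ in sweep $\ell$, and let $x_i^{\ell-1}\le t<x_i^\ell$. Then $X_i(t)=\ell-1$, and the set in (2) is
$$\{j<i:x_j^\ell>t\}\cup\{j>i:x_j^{\ell-1}>t\}=\{j<i:X_j(t)\le X_i(t)\}\cup\{j>i:X_j(t)<X_i(t)\}.$$
These are exactly the predecessors of $i$ at time $t$. Hence $\varphi(t)=y_i(t)$. It follows that the *load*
$$u_i(t)=\min\Big\{N,\ \frac1{c_i}\int_0^t[y_i(s)]_i\,ds\Big\}\quad\text{satisfies}\quad X_i(t)=\lfloor u_i(t)\rfloor.\tag{4}$$
In words, each element collects load at a rate given by its marginal cost, and elements with larger loads move to the back.

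**Lemma 4.** *Let $b\ge0$ and $A,D\subseteq V$.*

*(a) If $g(D)-g(D\cap L)\le b\,c(D\setminus L)$ for all level sets $L$, then $u_i(t)\le(1+4\theta)bt+R$ for all $i\in D$ and $t\ge0$.*

*(b) If $g(A\cup L)-g(A)\ge b\,c(L\setminus A)$ for all level sets $L$, then $u_i(t)\ge\min\{N,(1-\theta)bt-R\}$ for all $i\notin A$ and $t\ge0$.*

*In particular, for every $i$ and $t\ge0$,*
$$\min\{N,\ (1-\theta)r_it-R\}\le u_i(t)\le(1+4\theta)r_it+R.\tag{5}$$

The bound (5) holds for each element separately, and the size of the marginal costs does not enter it. This is the source of both the containment guarantee and the independence of the width.

*Proof.* (a) Let $\Psi(t)=\sum_{j\in D}c_je^{\theta u_j(t)}$. As a function of $j$, the weight $e^{\theta X_j(t)}$ is a nonnegative combination of the indicators of the sets $V\setminus L(\ell,t)$, $0\le\ell\le N$. Lemma 2 and the hypothesis therefore give
$$\sum_{j\in D}e^{\theta X_j}y_j\le b\sum_{j\in D}e^{\theta X_j}c_j.\tag{6}$$
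The hypothesis for $L=\emptyset$ gives $g(j)\le g(D)\le b\,c(V)$ for $j\in D$. By (3), $[y_j]_j\le(1+\theta)y_j+\theta bc_j$. Since $X_j\le u_j<X_j+1$, at all but finitely many times
$$\Psi'\le\theta e^\theta\sum_{j\in D}e^{\theta X_j}[y_j]_j\le\theta e^\theta(1+2\theta)\,b\,\Psi\le\theta(1+4\theta)\,b\,\Psi.$$
Thus $c_ie^{\theta u_i(t)}\le c(V)e^{\theta(1+4\theta)bt}$. The claim follows from $\ln\kappa\le\theta R$.

(b) Let $\Psi(t)=\sum_{j\notin A,\,X_j<N}c_je^{-\theta u_j(t)}$. The weight $e^{-\theta X_j}\mathbf 1[X_j<N]$ is a nonnegative combination of the indicators of the sets $L(\ell,t)$, $1\le\ell\le N$. Lemma 2 and the hypothesis give
$$\sum_{j\notin A,\,X_j<N}e^{-\theta X_j}y_j\ge b\sum_{j\notin A,\,X_j<N}e^{-\theta X_j}c_j.\tag{7}$$
Together with $[y_j]_j\ge y_j$, this yields $\Psi'\le-\theta e^{-\theta}b\Psi\le-\theta(1-\theta)b\Psi$. All jumps of $\Psi$ are downward. So either $u_i(t)=N$, or $c_ie^{-\theta u_i(t)}\le c(V)e^{-\theta(1-\theta)bt}$.

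For (5), take $b=r_i$, $D=A^+_{b}$ and $A=A_b^-$. Both sets are tight and $y^*\in B(g)$, so
$$g(D)-g(D\cap L)\le y^*(D\setminus L)\le b\,c(D\setminus L),$$
$$g(A\cup L)-g(A)\ge y^*(L\setminus A)\ge b\,c(L\setminus A).\qquad\square$$

**Theorem 2.** *The numbers $\tilde r_i=N/x_i^N$ satisfy $(1-\varepsilon)r_i\le\tilde r_i\le(1+\varepsilon)r_i$ for all $i$. In particular, every coordinate of the minimum-norm base of a polymatroid can be approximated within $1\pm\varepsilon$, deterministically, with $O(n\varepsilon^{-3}\log^3(n/\varepsilon))$ oracle calls in total.*

*Proof.* The load $u_i$ first reaches $N$ at time $x_i^N$. Apply the upper bound in (5) at that time, and the lower bound as $t\uparrow x_i^N$. This gives
$$\frac{1-\theta}{1+4\theta}\le\frac{r_ix_i^N}{N}\le\frac{1+\theta}{1-\theta}.\tag{8}$$
Hence $1-2\theta\le\tilde r_i/r_i\le1+6\theta$. For $c\equiv1$ we have $\kappa=n$. □

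### 3.1 An approximation bound

Thresholding $\tilde r$ gives a set between two minimizers for nearby values of $\lambda$. Such a set can still have large slack, because it may split a group of elements that only pay off together. We now show that some level set has small slack.

Let $\gamma=32\theta=\varepsilon/4$. For $\mu>0$, put $T=N/(4\mu)$. Call $L(\ell,t)$ a *candidate for $\mu$* if
$$T\le t\le2T\qquad\text{and}\qquad 3R<\ell-\mu t\le5R.$$
Candidates exist, since $R\ge1$ and $\mu t+5R\le N/2+5R\le N$. Let $S(\mu)$ be a candidate of least cost $F_\mu$. It can be found from the recorded values in $O(nN)$ operations, without further oracle calls.

**Lemma 5.** *Let $A=A^+_\mu$ and $Q=A^+_{(1+\gamma)\mu}\setminus A$. Then $A\subseteq S(\mu)\subseteq A\cup Q$ and $\Delta(S(\mu))\le\gamma\mu\,c(Q)$.*

*Proof.* Let $t\in[T,2T]$, so $N/4\le\mu t\le N/2$. For $i\in A$, (5) gives $u_i(t)\le\mu t+3R$. For $i\notin A\cup Q$, we have $(1-\theta)r_i\ge(1+30\theta)\mu$, and (5) gives $u_i(t)\ge\mu t+5R$. Since $L(\ell,t)=\{j:u_j(t)<\ell\}$, every candidate lies between $A$ and $A\cup Q$.

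Let $G=F_\mu(S(\mu))-F_\mu(A)$. By Lemma 1, $\Delta(S(\mu))\le G$, so it suffices to bound $G$. By Lemma 2, every candidate $L=L(\ell,t)$ satisfies
$$\sum_{i\in L\cap Q}(y_i(t)-\mu c_i)\ge g(L)-g(A)-\mu\,c(L\setminus A)\ge G.$$
For each $s\in(3R,4R]$, the set $\{j:X_j(t)<\mu t+s\}=L(\lceil\mu t+s\rceil,t)$ is a candidate. Define
$$W(z)=\min\{1,(4R-z)_+/R\},\qquad w_i(t)=W(X_i(t)-\mu t).$$
Averaging over $s$ gives
$$\sum_{i\in Q}(y_i(t)-\mu c_i)\,w_i(t)\ge G\qquad\text{for all }t\in[T,2T].\tag{9}$$

Next we bound how much one element can contribute to (9) over time. Fix $i\in Q$ and put $z_i(t)=u_i(t)-\mu t$. The function $W$ is nonincreasing and $1/R$-Lipschitz, so $W(z_i)\le w_i\le W(z_i)+1/R$. Since $r_i>\mu$, (5) gives $z_i(T)\ge-5R/4$. The load grows by at most $N$, and $N/R=1/\theta\le R$. Therefore
$$\int_T^{2T}w_i\,du_i-\mu\int_T^{2T}w_i\,dt\ \le\ \int_{z_i(T)}^{z_i(2T)}W(z)\,dz+\frac NR\ \le\ \frac{19}4R+R\ \le\ 6R.\tag{10}$$

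While $X_i<N$, we have $c_i\,du_i\ge y_i\,dt$. When $X_i=N$, we have $w_i=0$, because $N-\mu t\ge4R$. Integrating (9) and using (10) thus gives $TG\le6R\,c(Q)$. That is, $G\le24\theta\mu\,c(Q)\le\gamma\mu\,c(Q)$. □

**Theorem 3.** *One run of Algorithm 1 determines a chain of sets that contains, for every $\lambda>0$, sets $S^-_\lambda\subseteq A_\lambda^-$ and $S^+_\lambda\supseteq A^+_\lambda$ with*
$$F_\lambda(S_\lambda^-)\le\min F_\lambda+\varepsilon\,g(A_\lambda^-),\qquad F_\lambda(S^+_\lambda)\le\min F_\lambda+\varepsilon\lambda\,c(V\setminus A^+_\lambda).$$
*Both sets are found without further oracle calls, and both cost at most $(1+\varepsilon)\min F_\lambda$.*

Each error is charged to only one of the two terms of the optimal cost. The bound for $S^-_\lambda$ therefore remains informative when the minimizer is tiny and the constant shift in (1) dominates the cost.

*Proof.* For $k\in\mathbb Z$, let $\mu_k=(1+\gamma)^k$, $S_k=S(\mu_k)$ and $Q_k=\{i:\mu_k<r_i\le\mu_{k+1}\}$. Lemma 5 gives $S_k\subseteq A^+_{\mu_{k+1}}\subseteq S_{k+1}$, so the $S_k$ form a chain.

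Let $S_\lambda^-=S_k$, where $\mu_{k+1}<\lambda\le\mu_{k+2}$. Then $S_k\cup Q_k\subseteq A^-_\lambda$, and $\Delta(S_k)\le\gamma\,y^*(Q_k)$. Every $i\notin S_k$ has $r_i>\mu_k$, so $\lambda-r_i\le(2\gamma+\gamma^2)r_i$. By Lemma 1, the error is at most
$$(3\gamma+\gamma^2)\,y^*(A^-_\lambda)\le\varepsilon\,g(A^-_\lambda).$$

Let $S_\lambda^+=S_k$, where $\mu_{k-1}<\lambda\le\mu_k$. Then $S_k\supseteq A^+_\lambda$, the set $Q_k$ is disjoint from $A_\lambda^+$, and $\Delta(S_k)\le\gamma(1+\gamma)\lambda\,c(Q_k)$. Every $i\in S_k$ has $r_i-\lambda\le(2\gamma+\gamma^2)\lambda$. By Lemma 1, the error is at most
$$(3\gamma+2\gamma^2)\lambda\,c(V\setminus A_\lambda^+)\le\varepsilon\lambda\,c(V\setminus A^+_\lambda).$$

The last claim holds because $A_\lambda^-$ and $A^+_\lambda$ are minimizers. □

### 3.2 Removing the dependence on the weights

So far the number of oracle calls depends on $\log\kappa$. For a single objective, very large and very small weights can be handled beforehand. This gives our main result.

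**Theorem 4.** *Let $F(S)=g(S)+c(V\setminus S)$, with $g$ a polymatroid rank function and $c>0$. A deterministic algorithm with $O(n\varepsilon^{-3}\log^3(n/\varepsilon))$ oracle calls finds sets $S^-$ and $S^+$ such that $S^-\subseteq S^*\subseteq S^+$ for every minimizer $S^*$ of $F$, and*
$$F(S^-),\ F(S^+)\le(1+\varepsilon)\min F.$$

*Proof.* Write $\mathrm{OPT}=\min F$. Let $H_j$ consist of the $j$ heaviest elements, and let $U=\min_{0\le j\le n}F(H_j)$. Take a minimizer $S^*$ and the largest $j$ with $H_j\subseteq S^*$. Then $g(H_j)\le g(S^*)$ and $c(V\setminus H_j)\le n\,c(V\setminus S^*)$. Hence $\mathrm{OPT}\le U\le n\,\mathrm{OPT}$.

Every minimizer contains $H=\{i:c_i>U\}$. If $H=V$, we return $V$. Otherwise $U>0$, and we contract $H$. On $V'=V\setminus H$, define
$$F'(S)=F(S\cup H)-g(H).$$
This function again has the form (1). Let $\eta=\varepsilon U/(3n^2)$, so that $n\eta\le\varepsilon\,\mathrm{OPT}/3$. We build two instances, each with weights in $[\eta,U]$ and hence with $\kappa\le3n^3/\varepsilon$. To both we apply Theorem 3 with $\lambda=1$ and accuracy $\varepsilon/3$.

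We use one consequence of submodularity. If $S'$ minimizes $F'$, then for every $P\subseteq V'$,
$$F'(P\cap S')\le F'(P)\qquad\text{and}\qquad F'(P\cup S')\le F'(P).\tag{11}$$

For $S^-$, delete $Z=\{i\in V':c_i<\eta\}$. The new objective is $F'-c(Z)$ on subsets of $V'\setminus Z$. Its minimum is at most $\min F'$, because $g$ is nondecreasing. By (11), its minimal minimizer lies in every minimizer of $F'$. Let $S^-$ be the inner set from Theorem 3 together with $H$. Then $S^-$ lies in every minimizer of $F$, and
$$F(S^-)\le g(H)+(1+\varepsilon/3)\min F'+n\eta\le(1+\varepsilon)\mathrm{OPT}.$$

For $S^+$, replace each weight $c_i$ on $V'$ by $\max\{c_i,\eta\}$. This adds to $F'$ a nonincreasing function with values in $[0,n\eta]$. By (11), the new maximal minimizer contains every minimizer of $F'$. Let $S^+$ be the outer set from Theorem 3 together with $H$. Then $S^+$ contains every minimizer of $F$, and
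$$F(S^+)\le g(H)+(1+\varepsilon/3)(\min F'+n\eta)\le(1+\varepsilon)\mathrm{OPT}.$$
Lemma 3 bounds the number of calls. □

## 4 Extensions

### 4.1 Ratio problems

The same level sets also solve the two extreme ratio problems. An optimal set here may carry a negligible share of $g(V)$, so an error of $\varepsilon g(V)$ would not be enough.

**Corollary 1.** *Among the level sets of Algorithm 1 are a $(1+\varepsilon)$-approximate minimizer of $g(S)/c(S)$ over $S\ne\emptyset$, and a $(1-\varepsilon)$-approximate maximizer of $(g(V)-g(S))/c(V\setminus S)$ over $S\ne V$.*

*In particular, for a normalized nondecreasing supermodular function $h$, a nonempty set maximizing $h(D)/|D|$ within a factor $1-\varepsilon$ can be found deterministically with $O(n\varepsilon^{-3}\log^3(n/\varepsilon))$ oracle calls.*

*Proof.* Since $y^*\in B(g)$, the first ratio is always at least $\min_i r_i$, and the second is always at most $\max_i r_i$. Put $\alpha=(1+\theta)(1+4\theta)/(1-\theta)^2\le1+8\theta$.

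Let $b$ be the least value of the first ratio on a nonempty level set. Lemma 4(b) with $A=\emptyset$ gives $bx_i^N/N\le(1+\theta)/(1-\theta)$ for all $i$. With (8), this yields $b\le\alpha\min_ir_i$.

Now let $b$ be the largest value of the second ratio on a level set other than $V$. Lemma 4(a) with $D=V$ gives $bx_i^N/N\ge(1-\theta)/(1+4\theta)$ for all $i$. With (8), this yields $b\ge\max_ir_i/\alpha$.

For the last claim, take $g(S)=h(V)-h(V\setminus S)$ and $c\equiv1$, and return the complement of the second set. □

### 4.2 Improvement via sampling

One factor $1/\varepsilon$ in Lemma 3 comes from the accuracy of the integration. Randomization removes it. In each step we draw an independent exponential variable $E$ of mean one, and raise $x_i$ until the integral of the unrounded function $\varphi$ equals $Ec_i$. We also use $\Lambda=\ln(3n\kappa/\delta)$ in the definition of $N$, where $0<\delta<1$.

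**Theorem 5.** *This variant makes $O(n\varepsilon^{-2}\log^2(\kappa/\delta)\log n)$ oracle calls in expectation. With probability at least $1-\delta$, the approximation and containment guarantees of Theorems 2 and 3 hold simultaneously. Consequently, those of Theorem 4 hold with probability at least $1-\delta$ after $O(n\varepsilon^{-2}\log^3(n/(\varepsilon\delta)))$ expected calls.*

*Proof.* The new $x_i$ is the first point, beyond the old $x_i$, of a Poisson process with intensity $\varphi/c_i$. We sample it by thinning [13]. Let $\bar\varphi$ be $\varphi$ rounded as in (3), but with $1$ in place of $\theta$. Finding $\bar\varphi$ takes $O(\log\kappa\log n)$ calls. We propose points at intensity $\bar\varphi/c_i$ and accept each with probability $\varphi/\bar\varphi$.

Since $\bar\varphi/c_i\le2\varphi/c_i+g(i)/c(V)$, the expected number of proposals for element $i$ over all sweeps is at most $2N+g(i)\,\mathbb E[x_i^N]/c(V)$. This is at most $3N$, because $g(i)x_i^N\le\hat g(x^N)$ and $\mathbb E\,\hat g(x^N)=Nc(V)$. The bound on the calls follows.

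The identity $\varphi(t)=y_i(t)$ from Section 3 still holds. Thus $X(t)$ is the Markov chain, built from independent exponential clocks, in which $X_i$ increases by one at rate $y_i/c_i$ while $X_i<N$. We set $u_i=X_i$.

To prove (5) for an element $i$, take $b$, $D$ and $A$ as at the end of the proof of Lemma 4. We have $e^\theta-1\le\theta(1+\theta)$ and $1-e^{-\theta}\ge\theta(1-\theta)$. By (6) and (7), both
$$e^{-\theta(1+\theta)bt}\sum_{j\in D}c_je^{\theta X_j(t)}\qquad\text{and}\qquad e^{\theta(1-\theta)bt}\sum_{j\notin A,\,X_j<N}c_je^{-\theta X_j(t)}$$
are then nonnegative supermartingales with initial value at most $c(V)$. By the maximal inequality, each of them ever reaches $c_ie^\Lambda$ with probability at most $\kappa e^{-\Lambda}$. So (5) holds for all $i$ and $t$, except with probability $2n\kappa e^{-\Lambda}$.

On this event, the containment in Lemma 5 and inequality (9) hold as before. So does (10), with $w_i(t-)$ as the integrand of $du_i$: a jump from $z$ to $z+1$ contributes $W(z)\le\int_z^{z+1}W+1/R$. If $Q=\emptyset$, then $S(\mu)=A$ and the slack is zero. Otherwise define, for $t\in[T,2T]$,
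$$J_t=\sum_{i\in Q}c_i\int_T^tw_i(s-)\,dX_i(s),\qquad C_t=\sum_{i\in Q}\int_T^ty_iw_i\,ds,\qquad I=\sum_{i\in Q}c_i\int_T^{2T}w_i\,ds.$$
Then $C$ is the compensator of $J$, and the jumps of $J$ are at most $c(Q)$. Since $1-e^{-v}\ge(1-\theta)v$ on $[0,\theta]$, the process
$$\exp\Big(\frac{\theta}{c(Q)}\big((1-\theta)C_t-J_t\big)\Big)$$
is a supermartingale. Hence $J_{2T}\ge(1-\theta)C_{2T}-Rc(Q)$, except with probability $e^{-\Lambda}$.

By (9), $C_{2T}\ge TG+\mu I$. By (10), $J_{2T}\le\mu I+6Rc(Q)$. Also, $\theta\mu I\le\theta\mu Tc(Q)=Rc(Q)/4$. Together these give $(1-\theta)TG\le\frac{29}4Rc(Q)$, so
$$G\le\frac{29\theta}{1-\theta}\,\mu\,c(Q)\le\gamma\mu\,c(Q).$$

At most $n$ of the sets $Q_k$ are nonempty. The total failure probability is therefore at most $(2n\kappa+n)e^{-\Lambda}\le\delta$. The proofs of Theorems 2 and 3 use only (5) and Lemma 5 at the points $\mu_k$. For Theorem 4, run each of its two instances with $\delta/2$. □

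## A Linearly many oracle calls are necessary

We include a standard dimension argument to show that the dependence on $n$ in Theorem 4 is nearly optimal.

**Proposition 1.** *A deterministic algorithm that minimizes every function of the form (1) within a factor $1+\varepsilon$ makes at least $\frac{1-\varepsilon}{1+\varepsilon}\,n$ oracle calls on some instance.*

*Proof.* Let $c\equiv1$, and let $F^w$ be the instance in which $g$ is modular with weights $w\in[0,2]^n$. Suppose that for $w=\mathbf 1$ the algorithm makes $k$ calls and returns $S$. The weight vectors consistent with the answers form a polytope, which is invariant under $w\mapsto w'=2\cdot\mathbf 1-w$. A vertex $w$ of this polytope has at least $n-k$ coordinates in $\{0,2\}$.

The algorithm returns $S$ for both $w$ and $w'$. We have $F^w(S)+F^{w'}(S)=2n$, while
$$\min F^w+\min F^{w'}=2n-\sum_i|w_i-1|\le n+k.$$
Hence $2n\le(1+\varepsilon)(n+k)$, which is the claim. □
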